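# FLAT-HISTOGRAM STEP SIZES ADAPT STOCHASTIC APPROXIMATION TO THE SHAPE OF THE ROOT

Claude

*Autonomous unpublished manuscript*

Atchadé and Liu [2] (AL below) end their account of multicanonical sampling with two open problems. Can the Wang–Landau device of lowering the step size whenever the histogram becomes flat be carried over to general stochastic approximation? And can its efficiency be justified? We answer both questions for a version of the device in which the histogram must be *flatter than chance*. We assume a bounded mean field that points toward a single root, light-tailed nondegenerate noise (possibly Markovian), and a small enough flatness constant. If the field has strength at least $\mu(r)$ at distance $r$ from the root, the iterates reach and keep an accuracy of order $\varepsilon$ after a number of steps of order at most

$$\int_\varepsilon^D\frac{dr}{r\,\mu(r)^2},$$

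where $D$ is an initial scale. This holds in any fixed dimension and for any positive nondecreasing $\mu$, which the algorithm does not know. In dimension one we show that no procedure, even one that knows $\mu$, improves on this guarantee by more than constant factors. Section 1 gives the algorithm, Section 2 the results and their relation to earlier work, and Section 3 the proofs.

**1. A flat-histogram algorithm for stochastic approximation.** Let $\Theta\subset\mathbb R^p$ be closed and convex (possibly all of $\mathbb R^p$), and let $\Pi$ be the projection onto $\Theta$. We study the Robbins–Monro recursion [19]

$$\theta_n=\Pi(\theta_{n-1}+\gamma_nY_n),\tag{1.1}$$

where $Y_n$ is a noisy observation of a field $h$ at $\theta_{n-1}$. In the sampler of AL, $\theta$ is the centered vector of log-weights and $Y_n$ is the centered indicator vector of the stratum visited at time $n$. While the step equals $\gamma$ and the projection is inactive, $(\theta_{n+i}-\theta_n)/\gamma$ is then the histogram of visits minus its mean. This quantity makes sense for every recursion (1.1), and it is what we test.

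Fix $\gamma_0>0$ and put $a_k=2^{-k}\gamma_0$. Let $(K_k)$ be powers of two with $K_k\le K_{k+1}\le2K_k$, and put $c_k=K_k^{-1/4}$. The main case is a constant sequence $c_k\equiv c$.

ALGORITHM 1.1 (*Flat-histogram step sizes*).

*Initialization.* Choose $\theta_0\in\Theta$. Set $n=0$, $k=0$ and $m=K_0$.

*Round.* Perform $m$ iterations of (1.1) with step $a_k$. Call the round *flat* if

$$\max_{1\le i\le m}\frac{|\theta_{n+i}-\theta_n|}{a_k}\le c_k\sqrt m.\tag{1.2}$$

Replace $n$ by $n+m$.

*If flat.* Replace $m$ by $\max(m/2,K_{k+1})$ and $k$ by $k+1$. Begin a new round.

*If not flat.* Replace $m$ by $2m$. Begin a new round.

Let $\tau_0=0$, and let $\tau_k$ be the time at which the $k$th flat round ends. *Stage* $k$ consists of the iterations $\tau_k<n\le\tau_{k+1}$, for which $\gamma_n=a_k$.

We halve the step as Wang and Landau [20] do, whereas AL divide the initial step by $k+1$. The essential change is the tolerance, which is of order $m$ in [2, 20] and a small multiple of $\sqrt m$ in (1.2). Noise alone produces deviations of order $\sqrt m$. A smaller deviation indicates that the field is pushing back from all sides, which can happen only near the root.

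We use a filtration $(\mathcal F_n)$ to which all processes are adapted, a point $\theta_*\in\Theta$, and a constant $A\ge2$.

(A1) We have $Y_n=h(\theta_{n-1})+\xi_n+U_{n-1}-U_n+R_n$, where
$$\mathbb E[\xi_n|\mathcal F_{n-1}]=0,\qquad \mathbb E[e^{|\xi_n|/A}|\mathcal F_{n-1}]\le2.$$
The quantities $|h|$, $|U_n|$ and $|R_n|$ are at most $A$, and $|R_n|\,|\theta_{n-1}-\theta_*|\le A\gamma_n$.

(A2) For some integer $1\le\ell\le A$ and all $n$, $\mathbb E[\sum_{i=n+1}^{n+\ell}\xi_i\xi_i^{\mathsf T}|\mathcal F_n]\succeq A^{-1}I$.

(A3) There is a function $V$ on $\mathbb R^p$ with $A$-Lipschitz gradient such that $V\circ\Pi\le V$ and
$$A^{-1}|\theta-\theta_*|^2\le V(\theta)\le A|\theta-\theta_*|^2,\qquad|\nabla V(\theta)|\ge A^{-1}|\theta-\theta_*|.$$
Moreover, for some nondecreasing $\mu:(0,\infty)\to(0,1]$,
$$\langle\nabla V(\theta),h(\theta)\rangle\le-|\theta-\theta_*|\,\mu(|\theta-\theta_*|),\qquad\theta\in\Theta\setminus\{\theta_*\}.\tag{1.3}$$

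In the simplest case, $U_n=R_n=0$ and $V=|\theta-\theta_*|^2$. The terms $U_n$ and $R_n$ accommodate Markovian noise. The field need not be continuous, monotone or a gradient.

Some nondegeneracy is necessary: with no noise and a weak field, every round is flat and the iterates stall. One can always enforce (A2) by adding independent random signs to the coordinates of $Y_n$.

**2. Efficiency of the rule and comparison with other methods.** Choose $D$ with $D\mu(D)\ge\gamma_0$. If $\Theta$ is bounded, we may set $\mu=1$ beyond its diameter, so that any $D>\max(\operatorname{diam}\Theta,\gamma_0)$ will do. Write $\|\cdot\|_q$ for the $L^q$ norm, and put

$$T(\varepsilon)=\int_\varepsilon^D\frac{dr}{r\,\mu(r)^2}.$$

THEOREM 2.1. *Assume* (A1)–(A3) *and let $q\ge2$. There is $c_*=c_*(A,q)>0$ such that the following holds if $c_k\le c_*$ for all $k\ge k_*$. Every $\tau_k$ is a.s. finite. For $\varepsilon\in(0,D]$, let $k$ be the first index with $a_k\le\varepsilon\mu(\varepsilon)$. Then*

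$$\|\tau_k\|_q\le Cc_k^{-4}\,T(\varepsilon/2),\qquad\Big\|\sup_{n\ge\tau_k}|\theta_n-\theta_*|\Big\|_q\le Cc_k^{-1}\varepsilon.\tag{2.1}$$

*Also, if round $j$ starts at time $n_j$ with step $a_{k_j}$ and length $m_j$, then*

$$\sup_j\bigg\|\frac{|\theta_{n_j}-\theta_*|}{a_{k_j}\sqrt{m_j}}\bigg\|_q\le C.\tag{2.2}$$

*The constant $C$ depends only on $A$, $q$, $k_*$ and an upper bound for $|\theta_0-\theta_*|/\gamma_0$. Neither $c_*$ nor $C$ depends on $\mu$.*

Suppose that $c_k\equiv c\le c_*$. Then (2.1) gives $\theta_n\to\theta_*$ a.s. By Markov's inequality, for $B\ge1$ and with $C$ now depending on $c$,

$$\Pr\Big[\sup_{i\ge n}|\theta_i-\theta_*|>B\varepsilon\Big]\le CB^{-q}\qquad\text{whenever }n\ge B\,T(\varepsilon/2).\tag{2.3}$$

Table 1 lists some consequences. By (2.2), the algorithm also reports an error scale that is valid whatever $\mu$ may be.

TABLE 1
*Guarantees for Algorithm 1.1 with one fixed $c\le c_*$*

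| Root | $\mu(r)$ near $0$ | Order of $T(\varepsilon)$ | Error after $n$ steps |
|---|---|---|---|
| Regular, unknown slope | $\kappa r$ | $\varepsilon^{-2}$ | $O_P(n^{-1/2})$ |
| Flat ($\alpha>1$) or cusp ($0<\alpha<1$) | $\kappa r^\alpha$ | $\varepsilon^{-2\alpha}$ | $O_P(n^{-1/(2\alpha)})$ |
| Jump | $\kappa$ | $\log(1/\varepsilon)$ | geometric, at each confidence level |

If no bound on $A$ is known, let $c_k\downarrow0$. The condition on $(c_k)$ then holds automatically. In Table 1 we have $k=O(\log(1/\varepsilon))$, so the price is a factor that can be made to grow as slowly as desired.

The next result shows that the integral cannot be improved.

THEOREM 2.2. *Let $\Theta=[0,1]$, let $\mu:(0,1]\to(0,1/2]$ be nondecreasing, and let $0<\varepsilon<1/8$. Consider all pairs $(h,\theta_*)$ with $h$ nonincreasing, $|h|\le1/2$ and*
$$h(\theta)\operatorname{sign}(\theta_*-\theta)\ge\mu(|\theta-\theta_*|)\qquad\text{for }\theta\ne\theta_*.$$
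*A query at $\theta$ returns a fresh $\pm1$ variable with mean $h(\theta)$. Suppose that a procedure, which may be adaptive and randomized and may depend on $\mu$, makes $n$ queries and locates $\theta_*$ within $\varepsilon$ with probability at least $3/4$ for every such pair. Then*

$$n\ge\frac1{30}\int_{8\varepsilon}^1\frac{dr}{r\,\mu(r)^2}.$$

These problems satisfy (A1)–(A3) with $A=3$. So Algorithm 1.1, with $\gamma_0=1$ and one absolute constant $c$, is minimax for all $\mu$ at once, up to absolute constant factors in time and accuracy.

For convex problems the rule adapts to the individual function. Let $\Theta$ be compact with more than one point. Let $f$ be continuous and convex on $\Theta$ with unique minimizer $\theta_*$. Define

$$\omega(\nu)=\max\{|\theta-\theta_*|:\ \theta\text{ minimizes }f-\langle u,\cdot\rangle\text{ on }\Theta\text{ for some }|u|\le\nu\}.$$

COROLLARY 2.1. *Let $-h(\theta)$ be a subgradient of $f$ at $\theta$. Assume* (A1), (A2) *and $c_k\equiv c\le c_*(A,2)$. If $\omega(2\nu)\le\kappa\,\omega(\nu)$ for some $\kappa$ and all $\nu>0$, then $|\theta_n-\theta_*|=O_P(\omega(n^{-1/2}))$.*

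This is the local minimax rate in the sense of Zhu, Chatterjee, Duchi and Lafferty [22]. Indeed, take $\nu=n^{-1/2}$ and a pair $(u,\theta_u)$ attaining $\omega(\nu)$. The function $f-\langle u,\cdot\rangle+\nu|\cdot-\theta_u|$ has the unique minimizer $\theta_u$, and it has subgradients within $2\nu$ of those of $f$. Under standard normal noise, the Kullback–Leibler divergence between the two experiments is at most $2$. No method therefore has error below $\omega(\nu)/2$ with probability close to one in both.

We next return to the Markov chain setting of AL.

PROPOSITION 2.1. *Let $\Theta$ be compact and $Y_n=H(\theta_{n-1},X_n)$, where $X_n$ is drawn from $P_{\theta_{n-1}}(X_{n-1},\cdot)$. Suppose that:*

(i) *$H$ is bounded, and Lipschitz in $\theta$ uniformly in $x$.*

(ii) *$P_\theta(x,\cdot)$ is Lipschitz in $\theta$ in total variation, uniformly in $x$. Each $P_\theta$ is uniformly geometrically ergodic toward a law $\pi_\theta$, with constants free of $\theta$.*

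(iii) *The asymptotic covariance $\Sigma(\theta)$ of $H(\theta,\cdot)$ under $P_\theta$ is at least $\sigma^2I$ for all $\theta$, where $\sigma>0$.*

*Then* (A1) *and* (A2) *hold with $h(\theta)=\pi_\theta(H(\theta,\cdot))$, provided $\gamma_0$ is small enough.*

For multicanonical sampling with $N$ strata of masses $Z_i>0$, we work in the hyperplane $\sum_i\theta(i)=0$. There $h$ is minus the gradient of $\log\sum_iZ_ie^{-\theta(i)}$, which is strongly convex on compact sets. Under (ii), condition (iii) is automatic. The kernels are reversible, so $\Sigma(\theta)$ is at least $(1-\rho)/(1+\rho)$ times the stationary covariance, where $\rho$ is the ergodicity rate.

Thus, under (ii), with projection onto a compact convex set containing the true log-weights and with $\gamma_0$ and $c$ small, the weights have error $O_P(n^{-1/2})$. With halving and the usual tolerance, the error is observed to saturate [4].

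*Earlier work.* Convergence of Wang–Landau algorithms is studied in [3, 8], and finiteness of the flat-histogram times in [10]. Lee, Okabe and Landau [14] observed that histogram fluctuations stop growing when the step is held fixed. This is the phenomenon that (1.2) detects.

Data-driven step reductions go back to Kesten [12] and Pflug [16]. The closest rule is that of Pesme, Dieuleveut and Flammarion [15], who cut the step when the distance traveled stops growing. They support it by calculations for quadratic functions and by experiments.

At a regular root, slope estimation [13] and averaging [17] attain the optimal asymptotic variance, which we do not claim. For convex functions with power growth of unknown exponent, multistage methods with a prescribed horizon are optimal up to logarithmic factors [1, 11, 18]. The local minimax rate is attained in [22] in dimension one, again up to logarithms. Yu, Banerjee and Ritov [21] adapt to regular, flat and jump roots on the line by sequential bisection. The constant and power cases of Theorem 2.2 go back to [6, 7].

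To our knowledge, Theorem 2.1 is the first guarantee that covers an arbitrary $\mu$ in any fixed dimension with no horizon and no logarithmic loss. Our constants are not optimized, and they depend on the dimension through $A$.

Feedback is essential for such a result about (1.1). Take $\Theta=\mathbb R$, standard normal noise, and a bounded field with a cusp of exponent $\alpha<1/2$. For deterministic positive steps, $\theta_n$ is conditionally normal with standard deviation $\gamma_n$. The rate in Table 1 would force $\gamma_n=O(n^{-1/(2\alpha)})$, so $\sum\gamma_n<\infty$. With positive probability the first step would then carry the iterate too far to return.

**3. Analysis of the flat-histogram rule.** Most of this section concerns Theorem 2.1. The constant $C$ may change from line to line and never depends on $\mu$ or $(K_k)$, except through $k_*$.

PROOF OF THEOREM 2.1. The natural length and time scales of stage $k$ are

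$$r_k=\inf\{r>0:r\mu(r)\ge a_k\},\qquad M_k=(r_k/a_k)^2.$$

We have $a_k\le r_k\le D$ and $r_k\to0$. Monotonicity of $\mu$ gives

$$\mu(r)\le M_k^{-1/2}\ \text{ for }r<r_k,\qquad\mu(r)\ge M_k^{-1/2}\ \text{ for }r>r_k.\tag{3.1}$$

Since $r\mu(r)\ge a_{k+1}$ implies $2r\mu(2r)\ge a_k$, we also have

$$r_k/2\le r_{k+1}\le r_k,\qquad1\le M_k\le M_{k+1}\le4M_k.\tag{3.2}$$

Put $d_n=|\theta_n-\theta_*|$ and $v_n=V(\theta_n)^{1/2}$. These agree up to a factor $\sqrt A$. Since $\nabla V(\theta_*)=0$, the function $\sqrt V$ is Lipschitz. For $0<\gamma\le\rho$, define a smoothed distance

$$w_n=\big(V(\theta_n+\gamma U_n)+\rho^2\big)^{1/2}.$$

Then $w_n\ge\rho$ and $|w_n-v_n|\le C\rho$. On $\{\gamma_n=\gamma\}$ we have $|w_n-w_{n-1}|\le C\gamma(1+|\xi_n|)$.

On the same event, write $g=\nabla V(\theta_{n-1})$. Taylor's formula, $V\circ\Pi\le V$ and $|\theta_n-\theta_{n-1}|\le\gamma|Y_n|$ give

$$\begin{aligned}V(\theta_n+\gamma U_n)&\le V(\theta_{n-1})+\gamma\langle g,Y_n+U_n\rangle+C\gamma^2(1+|\xi_n|^2),\\ V(\theta_{n-1}+\gamma U_{n-1})&\ge V(\theta_{n-1})+\gamma\langle g,U_{n-1}\rangle-C\gamma^2.\end{aligned}$$

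By (A1), $|\langle g,R_n\rangle|\le A^2\gamma$. Subtracting, and using (1.3) and concavity of the square root, we obtain

$$w_n-w_{n-1}\le\frac{-\gamma d_{n-1}\mu(d_{n-1})+\gamma\langle g,\xi_n\rangle+C\gamma^2(1+|\xi_n|^2)}{2w_{n-1}},\tag{3.3}$$

where $d\mu(d)$ is read as $0$ at $d=0$. Four lemmas follow. The first is an exponential drift bound of the kind used by Hajek [9].

LEMMA 3.1. *There are $\lambda\in(0,1]$ and $L\ge1$, depending only on $A$, with the following property. Let $\nu\in(0,1]$ and $\gamma\le\rho\nu$, and put $F_n=\exp\{\lambda\nu(w_n-L\rho)/\gamma\}$. On $\{\gamma_n=\gamma\}$,*

$$\mathbb E[F_n|\mathcal F_{n-1}]\le(1+C\nu^2)F_{n-1}.\tag{3.4}$$

*If in addition $\mu\ge\nu$ on $(\rho,\infty)$, then*

$$\mathbb E[F_n|\mathcal F_{n-1}]\le(1-\lambda^2\nu^2)F_{n-1}+C\nu^2.\tag{3.5}$$

PROOF. Let $\Delta=\nu(w_n-w_{n-1})/\gamma$, so that $|\Delta|\le C\nu(1+|\xi_n|)$. By (A1) and $e^x\le1+x+x^2e^{|x|}$, for small $\lambda$,

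$$\mathbb E[e^{\lambda\Delta}|\mathcal F_{n-1}]\le1+\lambda\mathbb E[\Delta|\mathcal F_{n-1}]+C\lambda^2\nu^2.$$

By (3.3),

$$\mathbb E[\Delta|\mathcal F_{n-1}]\le\frac{-\nu d_{n-1}\mu(d_{n-1})+C\nu^2\rho}{2w_{n-1}}\le C\nu^2,$$

which proves (3.4).

If $w_{n-1}\le L\rho$, then $F_{n-1}\le1$ and (3.5) follows from (3.4). If $w_{n-1}>L\rho$ and $L$ is large, then $d_{n-1}\ge w_{n-1}/C>\rho$. Hence $\mathbb E[\Delta|\mathcal F_{n-1}]\le-\nu^2/C$, and (3.5) holds once $\lambda$ is small. □

Now consider one round in stage $k$. In the next two lemmas we condition on the past and number the times of the round $0,\dots,m$. Write $\gamma,r,M,K,c$ for $a_k,r_k,M_k,K_k,c_k$, and note that $m\ge K=c^{-4}$. The state of the rule is described by

$$x=\frac{v_0}{r},\qquad y=\frac{v_0}{\gamma\sqrt m},\qquad t=\frac m{KM}.$$

These are related by $x=y\sqrt{Kt}$.

LEMMA 3.2. *For $s\ge1$, with constants depending only on $A$ and $s$:*

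(a) $\|(v_m-v_0)^+\|_s\le C\gamma\sqrt m$.

(b) $\|v_m\|_s\le Cr(1+y^2)$.

(c) $\Pr[\text{not flat}]\le C(e^x+Kt)\exp(-c\sqrt{Kt}/C)$.

(d) $\Pr[\text{flat}]\le C(c+1/y)^{1/3}$.

PROOF. For (a), iterate (3.4) with $\rho=\gamma\sqrt m$ and $\nu=m^{-1/2}$. This gives $\mathbb E\exp\{\lambda(v_m-v_0)/\rho\}\le C$.

For (b) and (c), take $\rho=r$ and $\nu=M^{-1/2}$. Then (3.5) applies by (3.1), and $F_n$ equals $e^{\lambda v_n/r}$ up to a bounded factor. Iteration yields

$$\mathbb Ee^{\lambda v_m/r}\le C(e^{\lambda x-\lambda^2Kt}+1)\le Ce^{y^2/4},$$

which gives (b). If the round is not flat, then $d_n>c\gamma\sqrt m/2=cr\sqrt{Kt}/2$ for some $0\le n\le m$. Thus (c) follows from the maximal inequality for the nonnegative supermartingale $F_n+C\nu^2(m-n)$.

Part (d) says that a flat round is unlikely far from the root. We may assume that $y$ exceeds a large constant and that $m\ge\ell$, since otherwise the bound is trivial. Take $\rho=\gamma$. Let $\sigma$ be the first $n$ with $|\theta_n-\theta_0|>c\gamma\sqrt m$. For $n\le m$ with $n<\sigma$ we have $|w_n-w_0|\le Cc\gamma\sqrt m$, and hence $v_0/2\le w_n\le2v_0$. By (A3), the predictable vectors $u_i=\nabla V(\theta_{i-1})/(2w_{i-1})$ satisfy

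$$C^{-1}\le|u_1|\le C,\qquad|u_i-u_1|\le C/y\quad\text{for }i\le\sigma\wedge m.$$

Sum (3.3) and drop the term containing $\mu$. On a flat round we find that $\sum_{i\le n}\langle u_1,\xi_i\rangle\ge-G$ for all $n\le m$, where

$$G=Cc\sqrt m+\frac C{y\sqrt m}\sum_{i\le m}(1+|\xi_i|^2)+\max_{n\le m}\Big|\sum_{i\le n\wedge\sigma}\langle u_i-u_1,\xi_i\rangle\Big|.$$

Put $\delta=c+1/y$ and $b=\sqrt{\delta m}$. Doob's inequality gives $\mathbb EG\le C\delta\sqrt m$, so $\Pr[G>b]\le C\sqrt\delta$.

Let $N_j=\sum_{i\le j\ell}\langle u_1,\xi_i\rangle$ for $j\le J=\lfloor m/\ell\rfloor$. It remains to bound the probability $P$ that $\min_jN_j\ge-b$. The increments of this martingale have bounded fourth moments. By (A2), their conditional variances are at least $1/C$.

Let $\zeta$ be the first $j$ with $N_j<-b$, or $J$ if there is none. Bounding the overshoot by the largest increment gives

$$\mathbb E|N_\zeta|=2\mathbb EN_\zeta^-\le2b+Cm^{1/4}.$$

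Burkholder's inequality gives $\mathbb EN_\zeta^4\le Cm^2$. Therefore, by Hölder's inequality,

$$JP\le\mathbb E\zeta\le C\,\mathbb EN_\zeta^2\le C(\mathbb E|N_\zeta|)^{2/3}(\mathbb EN_\zeta^4)^{1/3}\le Cm(\sqrt\delta+m^{-1/4})^{2/3}.$$

Since $m^{-1/4}\le c\le\delta\le2$, we get $P\le C\delta^{1/3}$, and (d) follows. □

Primes will denote values at the start of the next round. Put

$$s=4q,\qquad\bar y=4^{(k_*-k)^+}y,\qquad z=t\bar y^{\,s}.$$

From here on, $C$ may depend on $k_*$.

LEMMA 3.3. *If $c_*=c_*(A,q)$ is small enough, then*

$$\mathbb E(\bar y')^s\le\tfrac14\bar y^{\,s}+C,\tag{3.6}$$

$$\mathbb E(c'x')^{2q}\le C(z+t),\tag{3.7}$$

$$\mathbb E(t')^q\le\tfrac14t^q+C\big((cx)^{2q}+t\big).\tag{3.8}$$

PROOF. The scale $\gamma\sqrt m$ is multiplied by $\sqrt2$ after a round that is not flat. It is divided by at most $\sqrt8$ after a flat round. By Lemma 3.2(a), there is therefore $W\ge0$ with $\|W\|_s\le C$ such that $\bar y'\le(\bar y+W)/\sqrt2$, unless the round is flat and $k\ge k_*$. In that case $\bar y'\le\sqrt8(\bar y+W)$. Since $(\bar y+W)^s\le2\bar y^{\,s}+CW^s$,

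$$\mathbb E(\bar y')^s\le2\bar y^{\,s}\big(2^{-s/2}+8^{s/2}\mathbf 1_{\{k\ge k_*\}}\Pr[\text{flat}]\big)+C.$$

Here $2^{-s/2}\le1/16$. By Lemma 3.2(d), we can choose $c_*$ so that $8^{s/2}\Pr[\text{flat}]\le1/16$ whenever $c\le c_*$ and $y\ge1/c_*$. For smaller $y$ the right-hand side is bounded. This proves (3.6).

By (3.2), $c'x'\le2cv_m/r$. Parts (a) and (b) of Lemma 3.2 give

$$\|v_m/r\|_{2q}\le C\min(1,\sqrt{Kt})(1+y^2).$$

As $c^{2q}\le1/K$, we obtain $\mathbb E(c'x')^{2q}\le Ct(1+y^{4q})$, which implies (3.7).

After a flat round, $t'\le\max(t/2,1/M)$, and $1/M\le\min(t,1)$. Hence $(t')^q\le t^q/4+t$. Otherwise $t'=2t$. So (3.8) follows if

$$t^q\Pr[\text{not flat}]\le C\big((cx)^{2q}+t\big).$$

This is clear for $t\le1$. For $t>1$, put $b=c\sqrt{Kt}=\sqrt t/c$, so that $t\le b^2$ and $Kt\le b^4$. Let $C_0$ be the constant in Lemma 3.2(c). If $x\ge b/(2C_0)$, then $t^q\le C(cx)^{2q}$. If not, the left-hand side is at most $C_0b^{2q}(1+b^4)e^{-b/(2C_0)}\le C\le Ct$. □

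We now allow $C$ to depend also on an upper bound for $|\theta_0-\theta_*|/\gamma_0$. Iterating (3.6) proves (2.2).

LEMMA 3.4. *Every $\tau_k$ is a.s. finite, and*

$$\|\tau_{k+1}-\tau_k\|_q\le CK_kM_k,\qquad\|v_{\tau_k}\|_{2q}\le Cr_k/c_k.$$

PROOF. Since $t'\le2t$ always, (3.6) gives $\mathbb Ez'\le z/2+Ct$. Put

$$\Phi=t^q+B_1(cx)^{2q}+B_2z.$$

Choose first $B_1$ and then $B_2$ large. Lemma 3.3 gives

$$\mathbb E\Phi'\le\tfrac14t^q+\tfrac23\big(B_1(cx)^{2q}+B_2z\big)+Ct.$$

The term $Ct$ is at most $t^q/4$ when $t$ exceeds some constant $t_*$. Thus, conditionally on the past,

$$\mathbb E\Phi'\le\tfrac23\Phi+Ct\mathbf 1_{\{t\le t_*\}}.\tag{3.9}$$

Index the rounds by $j\ge0$, fix $k$, and let $\beta_j=(5/4)^{k_j-k}\mathbf 1_{\{k_j\le k\}}$. Since $\beta_{j+1}\le\frac54\beta_j$, (3.9) yields

$$\mathbb E[\beta_{j+1}\Phi_{j+1}]\le\tfrac56\mathbb E[\beta_j\Phi_j]+C\,\mathbb E[\beta_jt_j\mathbf 1_{\{t_j\le t_*\}}].$$

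Within a stage, $t_j$ doubles from one round to the next. Hence, on every path,

$$\sum_j\beta_jt_j\mathbf 1_{\{t_j\le t_*\}}\le2t_*\sum_{l\le k}(5/4)^{l-k}\le10t_*.$$

Also $\Phi_0\le C$, because $t_0\le1$ and $x_0,y_0\le v_0/\gamma_0$. Summing over $j$ gives

$$\mathbb E\sum_{j:\,k_j=k}\Phi_j\le C.$$

In particular, stage $k$ ends a.s. if it begins, so all $\tau_k$ are finite by induction. The length of the stage is at most twice that of its last round, which gives the first bound. Its first round gives the second. □

We can now prove (2.1). Let $k$ be as in the theorem. Then $r_k\le\varepsilon$, and $r_l\ge\varepsilon$ for $l<k$.

*The time.* Group the indices $l<k$ by the integer $i\ge0$ for which $2^i\varepsilon\le r_l<2^{i+1}\varepsilon$. If $l'$ is the largest index of a group, then $M_l\le4\cdot4^{l-l'}M_{l'}$ within that group. By (3.1), the sum of the $M_l$ over the group is at most

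$$\frac{16}3M_{l'}\le C\int_{2^{i-1}\varepsilon}^{2^i\varepsilon}\frac{dr}{r\mu(r)^2}.$$

Thus $\sum_{l<k}M_l\le CT(\varepsilon/2)$. The first bound in (2.1) follows from Lemma 3.4 and Minkowski's inequality.

*The error.* Use Lemma 3.1 with $\rho=r_k$ and $\nu=M_k^{-1/2}$. These values are admissible for every step $\gamma\le a_k$. Write $w_n(\gamma)$ to show the dependence on $\gamma$. Choose $C_1=C_1(A)$ so that $w_n(\gamma)+C_1\gamma$ is nondecreasing in $\gamma$. For $u\ge1$, set

$$\widehat F_n(\gamma)=\exp\Big\{\frac{\lambda\nu}\gamma\big(w_n(\gamma)+C_1\gamma-(L+C_1+u)\rho\big)\Big\},\qquad Q_n=1\wedge\widehat F_n(\gamma_{n+1}).$$

Lowering $\gamma$ makes a negative exponent more negative, so $Q_n\le1\wedge\widehat F_n(\gamma_n)$. Also, $\widehat F_n(\gamma)$ is $F_n$ times a factor that does not depend on $n$ and is at most $e^{-\lambda ua_k/\gamma}$. For $n$ in stage $l\ge k$, (3.5) and Jensen's inequality therefore give

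$$\mathbb E[Q_n|\mathcal F_{n-1}]\le Q_{n-1}+CM_k^{-1}\exp(-\lambda u2^{l-k}).$$

By Lemma 3.4 and (3.2), the mean length of stage $l$ is at most $C8^{l-k}K_kM_k$. Moreover $Q_{\tau_k}\le1\wedge C\exp\{\lambda(v_{\tau_k}/r_k-u)\}$. Optional stopping yields

$$\begin{aligned}\Pr[Q_n=1\text{ for some }n\ge\tau_k]&\le\mathbb EQ_{\tau_k}+CK_k\sum_{i\ge0}8^ie^{-\lambda u2^i}\\&\le\Pr[v_{\tau_k}>ur_k/2]+CK_ke^{-\lambda u/2}.\end{aligned}$$

Take $u=B/c_k$ with $B\ge1$. By Lemma 3.4 and $K_k=c_k^{-4}$, the last expression is at most $CB^{-2q}$. When $Q_n<1$ we have $d_n\le Cur_k$. Hence

$$\Pr\Big[\sup_{n\ge\tau_k}d_n>CB\varepsilon/c_k\Big]\le CB^{-2q}.$$

Integrating this tail bound completes the proof of (2.1). □

PROOF OF THEOREM 2.2. Let $J$ be the largest integer with $2^{-J}>2\varepsilon$. Independent fair bits $b_0,\dots,b_{J-1}$ select nested dyadic intervals $[0,1]=I_0\supset\dots\supset I_J$, with $b_j$ choosing the half $I_{j+1}$ of $I_j$. Let $\theta_*$ be the midpoint of $I_J$, and put $\mu_j=\mu(2^{-j})$. Define

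$$h(\theta)=\mu_j\operatorname{sign}(\theta_*-\theta),$$

where $j$ is the largest index with $\theta\in I_j$. This pair belongs to the class in the theorem.

Fix $j<J$ and consider one query, at a point $\vartheta$. Condition on the earlier data, the internal randomness of the procedure, and $b_0,\dots,b_{j-1}$. If $\vartheta\notin I_j$, the law of the answer $Y$ is determined, so $Y$ carries no information about $b_j$.

If $\vartheta\in I_j$, both values of $\mathbb E[Y|b_j]$ lie in $[-\mu_j,\mu_j]$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the mutual information of $b_j$ and $Y$ is at most

$$\frac{\operatorname{Var}(\mathbb E[Y|b_j])}{1-(\mathbb EY)^2}\le\frac{16}3\mu_j^2\Pr[\vartheta\notin I_{j+1}].$$

After averaging over the conditioning, the bound becomes $\frac{16}3\mu_j^2\Pr[\vartheta\in I_j\setminus I_{j+1}]$. These events are disjoint as $j$ varies. Writing $\mathcal I$ for mutual information, the chain rule over the $n$ queries gives

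$$\sum_{j<J}\mu_j^{-2}\,\mathcal I(b_j;\text{data}\mid b_0,\dots,b_{j-1})\le\frac{16}3n.$$

An estimate within $\varepsilon$ of $\theta_*$ determines every bit. By Fano's inequality, each mutual information in the sum is at least $\log2-\frac14\log4-\frac34\log\frac43>0.13$. Finally, $2^{1-J}\le8\varepsilon$, so

$$\sum_{j<J}\mu_j^{-2}\ge\frac1{\log2}\int_{8\varepsilon}^1\frac{dr}{r\mu(r)^2}.$$

Combining these three bounds proves the theorem. □

PROOF OF COROLLARY 2.1. Compactness and uniqueness give $\omega(0+)=0$. Since $\omega(\nu)>0$ for large $\nu$, the doubling condition makes $\omega$ positive everywhere.

Given $\theta$ with $d=|\theta-\theta_*|>0$, put $u=\nu(\theta-\theta_*)/d$, and let $\theta_u$ minimize $f-\langle u,\cdot\rangle$. Then

$$\langle-h(\theta),\theta-\theta_*\rangle\ge f(\theta)-f(\theta_*)\ge f(\theta)-f(\theta_u)\ge\langle u,\theta-\theta_u\rangle\ge\nu(d-\omega(\nu)).$$

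So (A3) holds with $V=|\theta-\theta_*|^2$ and $\mu(r)=\sup\{\nu\le1:2\omega(\nu)\le r\}$.

If $2^i\nu\le1$, then $\mu\ge2^i\nu$ on $[2\omega(2^i\nu),2\omega(2^{i+1}\nu)]$, an interval of logarithmic length at most $\log\kappa$. Also $\mu=1$ beyond $2\omega(1)$. Hence $T(2\omega(\nu))=O(\nu^{-2})$ as $\nu\to0$. Apply (2.3) with $\varepsilon=4\omega(\nu)$ and $\nu$ a large multiple of $\sqrt{B/n}$, and use the doubling condition once more. □

PROOF OF PROPOSITION 2.1. We use the Poisson equation, as in [5]. By (ii), $I-P_\theta$ is invertible on bounded functions modulo constants, and the inverses are uniformly bounded. By the resolvent identity, the solution of

$$G_\theta-P_\theta G_\theta=H(\theta,\cdot)-h(\theta)$$

that vanishes at a fixed state is bounded and Lipschitz in $\theta$, uniformly in $x$. Then (A1) holds with

$$U_n=P_{\theta_n}G_{\theta_n}(X_n),\qquad\xi_n=G_{\theta_{n-1}}(X_n)-U_{n-1},\qquad R_n=U_n-P_{\theta_{n-1}}G_{\theta_{n-1}}(X_n),$$

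because $|R_n|\le C\gamma_n$ and $\Theta$ is bounded.

The conditional covariance of $\xi_i$ is $S_{\theta_{i-1}}(X_{i-1})$, where

$$S_\theta=P_\theta(G_\theta G_\theta^{\mathsf T})-(P_\theta G_\theta)(P_\theta G_\theta)^{\mathsf T}.$$

This function is bounded and Lipschitz in $\theta$, and $\pi_\theta(S_\theta)=\Sigma(\theta)$. Solve the Poisson equation for $S_\theta$ in the same way. The resulting sum telescopes in conditional mean, with an error of at most $C\gamma_0$ per term. Thus

$$\mathbb E\Big[\sum_{i=n+1}^{n+\ell}\xi_i\xi_i^{\mathsf T}\Big|\mathcal F_n\Big]\succeq\big(\ell(\sigma^2-C\gamma_0)-C\big)I.$$

Taking $\gamma_0\le\sigma^2/(2C)$, and then $\ell$ and $A$ large, gives (A2). □
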